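# Stable Identification of Matrices in an Arbitrary Dictionary

Claude

*Autonomous unpublished manuscript*

*We ask how many coefficients of a matrix, expanded in a known dictionary, can be recovered stably from its action on one test vector. For $k$ orthogonal unitary $n\times n$ matrices, Gaussian test vectors can fail once $k$ exceeds the order $n/\log n$. We show that every such dictionary has a test vector for which identification is nearly isometric up to $k$ of order $n/(\log\log n)^{11}$. For the mean squared error no logarithm is needed, and $k<n/6$ suffices. For time-frequency shifts on finite Abelian groups the mean squared error is controlled up to the sharp threshold $n/2$. The general results use no structure of the dictionary beyond two operator norms.*

## 1 Introduction

Kailath [13] and Bello [7] proposed that a time-varying channel can be measured with a single signal when it has fewer degrees of freedom than its output, whatever the shape of its spreading support. See [21] for a proof. Pfander, Rauhut and Tanner [20] posed the identification problem for a general matrix dictionary: recover $\Gamma=\sum_j x_j\Psi_j$ from $\Gamma h$. They observed that the freedom to design $h$ distinguishes this problem from sparse signal recovery. Their theorems concern random dictionaries and time-frequency shifts. We study what this freedom achieves for an arbitrary dictionary.

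The basic question is whether $\Psi_1h,\dots,\Psi_kh$ can be made well conditioned for a given set of $k$ dictionary elements. No recovery method is stable otherwise. For time-frequency shifts on $\mathbb C^n$, Pfander and Rauhut [19] showed that a random window works if $k\le cn/\log n$. Krahmer, Mendelson and Rauhut [15] treated all supports at once, at the cost of further logarithms. For general dictionaries, the results of Chiu and Demanet [10] and of Bandeira, Boedihardjo and van Handel [3] apply to random test vectors and lose a power of $\log n$. One logarithm is unavoidable for Gaussian vectors (Remark 2.3).

Algebraic methods reach $k=n$ for time-frequency shifts on cyclic groups [16, 17]. They give linear independence but no stability bound independent of $n$, and their conclusion fails on every noncyclic group [18]. We are not aware of an earlier stability result for general dictionaries beyond $k\approx n/\log n$.

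The paper is organized as follows. Section 2 states the results, and Section 3 recalls the two tools on which they rest. Section 4 constructs a nearly isometric test vector by merging vectors along a binary tree of depth about $\log\log k$. Section 5 bounds the mean squared error by complex analysis and locates the exact threshold. Section 6 treats several test vectors.

## 2 Main results and context

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Inequalities between Hermitian matrices refer to the positive semidefinite order.

Throughout, $\Psi_1,\dots,\Psi_k\in\mathbb C^{n\times m}$ are orthonormal in the Frobenius inner product. Every linear space of matrices has such a basis. Put

$$\Gamma_x=\sum_jx_j\Psi_j,\qquad A(h)=(\Psi_1h\,|\cdots|\,\Psi_kh),\qquad G(h)=A(h)^*A(h).$$

Thus $\|\Gamma_x\|_F=|x|$ and $|\Gamma_xh|^2=x^*G(h)x$. The letter $g$ denotes a standard complex Gaussian vector in $\mathbb C^m$, so $\mathbb E\,G(g)=I$.

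**Definition 2.1.** The *input and output densities* of the dictionary are

$$a=\Big\|\sum_j\Psi_j^*\Psi_j\Big\|,\qquad b=\Big\|\sum_j\Psi_j\Psi_j^*\Big\|.$$

The dictionary is *unitary* if $m=n$ and each $\sqrt n\,\Psi_j$ is unitary.

The densities depend only on the span of the dictionary. A unitary dictionary has $a=b=k/n$. For time-frequency shifts this is the discrete area of the spreading support.

### 2.1 Arbitrary dictionaries

Our main result is the following.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\delta<1$ and $\ell=\log(\delta^{-1}\log(16k))$. If*

$$\max(a,b)\le c\,(\delta/\ell)^{11},$$

*then there is $h\in\mathbb C^m$ such that*

$$(1-\delta)\|\Gamma\|_F^2\le|\Gamma h|^2\le(1+\delta)\|\Gamma\|_F^2\qquad\text{for all }\Gamma\in\operatorname{span}\{\Psi_j\}.$$

In particular, any $k\le c_\delta\, n/(\log\log n)^{11}$ orthogonal unitary matrices map some vector to a nearly orthonormal system. Since $k\le n$ is necessary, this is optimal up to the iterated logarithm.

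**Remark 2.3.** Gaussian test vectors cannot achieve this. Let $n=kL$, and consider the $k$ modulations of $\mathbb C^n$ by multiples of $L$. They span the diagonal matrices that are constant on residue classes modulo $k$. The eigenvalues of $G(g)$ are the independent variables $L^{-1}\sum_{q\equiv i}|g_q|^2$. Each is at most $\tau$ with probability at least $(1-e^{-\tau})^L$. If $L=o(\log k)$, the smallest tends to zero in probability.

Suppose next that $\Gamma_xh$ is observed in white noise of variance $\sigma^2$. The least squares estimate of $x$ then has mean squared error $\sigma^2\operatorname{tr}G(h)^{-1}$. This quantity admits a bound with no logarithm.

**Theorem 2.4.** *If $\varepsilon=\max(a,b)<1/6$, there is $h$ with $|h|^2=m$ and*

$$\frac1k\operatorname{tr}G(h)^{-1}\le1+6\varepsilon.$$

For a unitary dictionary the left side is always at least $1$, because $\operatorname{tr}G(h)=k$. For the geometric mean of the eigenvalues we reach the exact threshold, and no design is needed.

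**Theorem 2.5.** *If $a+b<1$, then $\mathbb E\,\det G(g)^{-1}\le(1-a-b)^{-k}$.*

### 2.2 The dictionary of time-frequency shift matrices

Let $\mathbb A$ be an Abelian group of order $n$. Its time-frequency shifts are the $n^2$ unitary maps $(M_\chi T_ph)(q)=\chi(q)h(q+p)$, where $p\in\mathbb A$ and $\chi$ is a character. Divided by $\sqrt n$, they form an orthonormal basis of $\mathbb C^{n\times n}$.

**Theorem 2.6.**

*(a) For any $k<n/2$ time-frequency shifts on $\mathbb A$, there is $h$ with $|h|^2=n$ and*

$$\frac1k\operatorname{tr}G(h)^{-1}\le1+\frac{k-1}{n-2k}.$$

*(b) For every $\alpha>1/2$ there are a group $\mathbb A$ and $k\le\alpha n$ time-frequency shifts on it such that $G(h)$ is singular for every $h$.*

Part (b) also shows that the threshold $1$ in Theorem 2.5 cannot be raised.

**Remark 2.7.** The test vectors in Theorems 2.2, 2.4 and 2.6 depend on the $k$ dictionary elements in use. These theorems therefore concern a known support, and make no claim about Basis Pursuit. We do not know whether $\ell$ can be removed from Theorem 2.2, or whether $1/6$ can be replaced by $1/2$ in Theorem 2.4, with a larger bound.

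## 3 Tools

### 3.1 Random vectors under a hard norm constraint

A *matrix function* on a subspace $V\subset\mathbb C^m$ is a linear map $X:V\to\mathbb C^{p\times q}$, with $p,q$ arbitrary. Choose an orthonormal basis $(e_i)$ of $V$, write $X_i=X(e_i)$, and set

$$\mathsf c(X)=\Big\|\sum_iX_i^*X_i\Big\|,\qquad \mathsf r(X)=\Big\|\sum_iX_iX_i^*\Big\|,\qquad \mathsf v(X)=\max_{|u|\le1}\|X(u)\|_F^2 .$$

These numbers do not depend on the basis, and they do not increase under restriction to a subspace. Passing to the transpose $X^T(u)=X(u)^T$ exchanges $\mathsf c$ and $\mathsf r$. For a block diagonal sum, $\mathsf c$ and $\mathsf r$ are the maxima over the blocks, and $\mathsf v$ is at most the sum. The function $A$ on $\mathbb C^m$ has $(\mathsf c,\mathsf r,\mathsf v)=(1,b,a)$.

The next result comes from the solution of the Matrix Spencer problem [1].

**Theorem 3.1** (Akbas and Sra [2, Lemma 3.3]). *There are absolute constants $\eta_0,C_1>0$ with the following property. Let $B_1,\dots,B_N$ be real symmetric matrices with $\|\sum B_i^2\|\le\eta_0$. Then there is an even convex function $U$ on $\mathbb R^N$, infinite where $\|\sum y_iB_i\|\ge1$, such that the probability density proportional to $e^{-|y|^2/2-U(y)}$ lies in $W^{1,1}$ and has Fisher information matrix at most $I+C_1(\operatorname{tr}B_iB_j)_{i,j}$.*

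Write $\Pi_V$ for the orthogonal projection onto $V$.

**Corollary 3.2.** *There are absolute constants $0<\eta\le1/2$ and $C_0$ with the following property. If $X$ is a matrix function on $V$ with $\mathsf c(X),\mathsf r(X)\le\eta$, then some random vector $u\in V$ satisfies*

$$\|X(u)\|^2\le\tfrac12\ \text{ almost surely},\qquad (1-C_0\mathsf v(X))\,\Pi_V\le\mathbb E\,uu^*\le\Pi_V .$$

*Proof.* Write $u=2^{-1/2}\sum_j(y_j+\mathrm i y_j')e_j$. Apply Theorem 3.1 to the real form of the Hermitian matrix

$$\sqrt2\begin{pmatrix}0&X(u)\\X(u)^*&0\end{pmatrix},$$

viewed as a linear function of $(y,y')$. The sum of the squares of its coefficients has norm at most $2\eta$, and their Gram matrix has norm at most $4\mathsf v(X)$. Take $\eta=\min(\eta_0,1)/2$.

The resulting law has mean zero. Its covariance is at most $I$ by the Brascamp–Lieb inequality [9], and at least $(1+4C_1\mathsf v(X))^{-1}I$ by the Cramér–Rao inequality. Take $C_0=4C_1$. ∎

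### 3.2 Hörmander's estimate

For $\xi\in\mathbb C^k$ write $\partial_\xi=\sum\xi_j\,\partial/\partial x_j$ and $\bar\partial_\xi=\sum\bar\xi_j\,\partial/\partial\bar x_j$.

**Theorem 3.3** (Hörmander [12]; in this form Demailly [11]). *Let $\varphi$ be smooth and strictly plurisubharmonic on $\mathbb C^k$. Let $u$ be smooth, and suppose that*

$$|\bar\partial_\xi u(x)|^2\le w(x)\,\partial_\xi\bar\partial_\xi\varphi(x)\qquad\text{for all }x,\xi,$$

*where $\int we^{-\varphi}<\infty$. Then some entire function $u_0$ satisfies $\int|u-u_0|^2e^{-\varphi}\le\int we^{-\varphi}$.*

## 4 Nearly isometric identification

Corollary 3.2 enforces upper bounds on $G(h)$, which are convex constraints on $h$. The lower bound is not convex. It is easy to obtain for an average of about $\log k$ matrices $G(u)$, so we merge that many vectors in pairs, using

$$2G\Big(\frac{h_1+h_2}{\sqrt2}\Big)=G(h_1)+G(h_2)+A(h_1)^*A(h_2)+A(h_2)^*A(h_1).\tag{1}$$

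Once $h_1$ is fixed, smallness of the cross term is a convex constraint on $h_2$. However, $h_2$ is itself obtained by merging, so each constraint generates cross terms of its own. We exhibit a class of constraints that is closed under this process, provided a few directions are discarded at each step. Discarding costly directions is familiar from discrepancy theory; see [4, 14].

### 4.1 Two auxiliary matrix functions

Let $X:V\to\mathbb C^{p\times q}$ be a matrix function. For $h\in V$ define three matrices, each linear in $h$:

- $X'(h)=(X_1^*X(h)\,|\,X_2^*X(h)\,|\cdots)$;
- $Z(h)\in\mathbb C^{m\times q^2}$ has the columns $\sum_i(X_i^*X(h))_{\alpha\beta}\,e_i$, for $1\le\alpha,\beta\le q$;
- $X''(h)$ has $k$ columns, the $l$-th of which lists the entries of $\Psi_lZ(h)$.

The function $X'$ measures the cross term $W(u)=X(h)^*X(u)$. Indeed, the definitions give

$$\mathsf c(W)=\|X'(h)\|^2,\qquad \mathsf r(W)\le\|X(h)\|^2\,\mathsf r(X),\qquad \mathsf v(W)\le\|X(h)\|^2\,\mathsf v(X).\tag{2}$$

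The function $X''$ will measure the cost of discarding the directions in which $W$ is large. For $u\in V$ and $x\in\mathbb C^k$,

$$\|W(u)\|_F=|Z(h)^*u|,\qquad |X''(h)x|=\|\Gamma_xZ(h)\|_F.\tag{3}$$

**Lemma 4.1.** *If $X$ has parameters $\mathsf c,\mathsf r,\mathsf v$, then*

$$\mathsf c(X')\le\mathsf v^2,\qquad\mathsf r(X')\le\mathsf c\mathsf r,\qquad\mathsf v(X')\le\mathsf r\mathsf v,$$

$$\mathsf c(X'')\le\mathsf r\mathsf v,\qquad\mathsf r(X'')\le b\,\mathsf r\mathsf v,\qquad\mathsf v(X'')\le a\,\mathsf r\mathsf v.$$

*Proof.* We have $\sum_jX'(e_j)X'(e_j)^*=\sum_iX_i^*(\sum_jX_jX_j^*)X_i\le\mathsf c\mathsf r I$. Also

$$\|Z(h)\|_F^2=\|X'(h)\|_F^2=\sum_i\|X_i^*X(h)\|_F^2\le\mathsf r\mathsf v|h|^2.\tag{4}$$

This bounds $\mathsf r(X')$ and $\mathsf v(X')$.

The number $\mathsf c(X')^{1/2}$ is the maximum of $|\sum_{i,j}w_j^*X_i^*X_jz_i|$ over $w_j,z_i\in\mathbb C^q$ with $\sum|w_j|^2=\sum|z_i|^2=1$. We regroup the indices, as in related estimates in [1, 3]. Put $w^\alpha=\sum_j\overline{w_j(\alpha)}e_j$ and $z^\beta=\sum_i\overline{z_i(\beta)}e_i$, and let $(f_\alpha)$ be the standard basis of $\mathbb C^q$. The sum equals

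$$\sum_{\alpha,\beta}\big(X(z^\beta)f_\alpha\big)^*\big(X(w^\alpha)f_\beta\big).$$

By Cauchy–Schwarz, its modulus is at most $(\sum_\beta\|X(z^\beta)\|_F^2)^{1/2}(\sum_\alpha\|X(w^\alpha)\|_F^2)^{1/2}\le\mathsf v$.

We turn to $X''$. By (3) and (4), $\sum_j|Z(e_j)^*u|^2=\sum_j\|X_j^*X(u)\|_F^2\le\mathsf r\mathsf v|u|^2$ for $u\in V$. The columns of $Z$ lie in $V$, so $\sum_jZ(e_j)Z(e_j)^*\le\mathsf r\mathsf vI$. Hence $\sum_j\|\Gamma_xZ(e_j)\|_F^2\le\mathsf r\mathsf v|x|^2$, which bounds $\mathsf c(X'')$.

Next, $\|X''(h)\|_F^2=\sum_l\|\Psi_lZ(h)\|_F^2\le a\|Z(h)\|_F^2$, and (4) bounds $\mathsf v(X'')$.

Finally, $\mathsf r(X'')$ is the squared norm of the map $(x_j)_j\mapsto\sum_jX''(e_j)x_j$, where $x_j\in\mathbb C^k$. With $h_l=\sum_jx_j(l)e_j$, the image lists the entries of $\sum_l\Psi_lZ(h_l)$. Its squared norm is at most $b\sum_l\|Z(h_l)\|_F^2\le b\,\mathsf r\mathsf v\sum_j|x_j|^2$. ∎

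### 4.2 The merging induction

Fix $0<\theta\le\eta$ with $a,b\le\theta^{11}$. Let $d\ge0$ be an integer with $6d\theta\le1$. A pair $(X,Y)$ of matrix functions on $V$ is *$d$-admissible* if $\sqrt\eta\,A|_V$ is a diagonal block of $X$ and

$$\begin{aligned}
\mathsf c(X)&\le\eta,&\quad\mathsf r(X)&\le\theta^{11},&\quad\mathsf v(X)&\le(1-3d\theta)\,\theta^{11},\\
\mathsf c(Y)&\le\theta^{8},&\mathsf r(Y)&\le\theta^{8},&\mathsf v(Y)&\le(1-3d\theta)\,\theta^{17}.
\end{aligned}$$

The cross term of $X$ will be added to $Y$, and the transposed cross term of $Y$ will be added to $X$.

Put $G_V=\sum_iG(e_i)$. Then $x^*G_Vx=\operatorname{tr}(\Gamma_x\Pi_V\Gamma_x^*)$, so $0\le G_V\le I$. For Hermitian $k\times k$ matrices we use the potential $F(M)=\log\operatorname{tr}\cosh M$, as in [22]. It satisfies

$$F(M)\ge\|M\|-\log2,\qquad F(M+N)\le F(M)+\|N\|,\tag{5}$$

the second by Weyl's inequality. Let $K=2C_0+\eta^{-2}$.

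**Proposition 4.2.** *Let $(X,Y)$ be $d$-admissible on $V$, and let $M$ be Hermitian. Then there is $h\in V$ with*

$$\|X(h)\|^2,\ \|Y(h)\|^2\le\tfrac12+d\theta,\tag{6}$$

$$F\big(M+2^d\theta\,(G(h)-G_V)\big)\le F(M)+K(d+1)2^d\theta^2.\tag{7}$$

*Proof.* We use induction on $d$, for all $V$, $X$, $Y$ and $M$ at once.

**The case $d=0$.** Apply Corollary 3.2 to $X\oplus Y$. The random vector $u$ satisfies (6) almost surely. Let $\Delta=G(u)-G_V$. Since $\sqrt\eta A$ is a block of $X$, we have $\|\Delta\|\le1/\eta$. The covariance bounds give $\|\mathbb E\Delta\|\le C_0\mathsf v(X\oplus Y)\le2C_0\theta$.

As $\|\theta\Delta\|\le1$, we have $e^{\pm\theta\Delta}\le I\pm\theta\Delta+\theta^2\Delta^2$. Hence $\mathbb Ee^{\pm\theta\Delta}\le(1+K\theta^2)I$. The Golden–Thompson inequality yields

$$\mathbb E\operatorname{tr}\cosh(M+\theta\Delta)\le(1+K\theta^2)\operatorname{tr}\cosh M.$$

So some realization of $u$ satisfies both (6) and (7).

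Now assume the claim for $d$, and let $(X,Y)$ be $(d+1)$-admissible.

**Step 1: the first vector.** Lemma 4.1 gives the following upper bounds.

| function | $\mathsf c$ | $\mathsf r$ | $\mathsf v$ |
|---|---|---|---|
| $\theta^{-5}(X')^T$ | $\theta$ | $\theta^{12}$ | $\theta^{12}$ |
| $\theta^{-13/2}(Y')^T$ | $\theta^3$ | $\theta^{21}$ | $\theta^{12}$ |
| $\theta^{-21/2}X''$ | $\theta$ | $\theta^{12}$ | $\theta^{12}$ |

Append these three functions to $X$ as diagonal blocks. This raises $\mathsf v$ by at most $3\theta^{12}$, so together with $Y$ the result is $d$-admissible. The induction hypothesis gives $h_1\in V$ satisfying (6) and (7). Since $\frac12+d\theta\le1$, it also gives

$$\|X'(h_1)\|^2\le\theta^{10},\qquad\|Y'(h_1)\|^2\le\theta^{13},\qquad\|X''(h_1)\|^2\le\theta^{21}.\tag{8}$$

Put $M_1=M+2^d\theta(G(h_1)-G_V)$.

**Step 2: discarding directions.** Let $Z$ be the function associated with $X$ in Section 4.1. Let $V_1$ be spanned by the eigenvectors of $Z(h_1)Z(h_1)^*$ in $V$ whose eigenvalues are at most $\theta^{20}$. Then

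$$\Pi_V-\Pi_{V_1}\le\theta^{-20}Z(h_1)Z(h_1)^*.$$

By (3) and (8), $x^*(G_V-G_{V_1})x\le\theta^{-20}|X''(h_1)x|^2\le\theta|x|^2$. Thus

$$\|G_V-G_{V_1}\|\le\theta.\tag{9}$$

**Step 3: the second vector.** On $V_1$ define

$$\tilde X(u)=\theta^{-1}X(h_1)^*X(u),\qquad\tilde Y(u)=\theta^{-1}Y(h_1)^*Y(u).$$

Their parameters have the following upper bounds. The bound on $\mathsf v(\tilde X)$ follows from (3) and the definition of $V_1$. The others follow from (2) and (8).

| function | $\mathsf c$ | $\mathsf r$ | $\mathsf v$ |
|---|---|---|---|
| $\tilde X$ | $\theta^8$ | $\theta^9$ | $\theta^{18}$ |
| $\tilde Y^T$ | $\theta^6$ | $\theta^{11}$ | $\theta^{15}$ |

Hence $(X\oplus\tilde Y^T,\ Y\oplus\tilde X)$ is $d$-admissible on $V_1$. Apply the induction hypothesis to this pair and to $M_1$. We obtain $h_2\in V_1$ satisfying (6) and

$$\|X(h_1)^*X(h_2)\|\le\theta,\qquad\|Y(h_1)^*Y(h_2)\|\le\theta.\tag{10}$$

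The two applications of (7) show that $M_2=M_1+2^d\theta(G(h_2)-G_{V_1})$ satisfies

$$F(M_2)\le F(M)+K(d+1)2^{d+1}\theta^2.\tag{11}$$

**Step 4: merging.** Let $h=(h_1+h_2)/\sqrt2$. Expanding $X(h)^*X(h)$ and using (10) gives

$$\|X(h)\|^2\le\tfrac12\|X(h_1)\|^2+\tfrac12\|X(h_2)\|^2+\theta\le\tfrac12+(d+1)\theta.$$

The same holds for $Y$. This is (6) for $d+1$.

The matrix $M+2^{d+1}\theta(G(h)-G_V)$ differs from $M_2$ by

$$2^d\theta\,\big[\,2G(h)-G(h_1)-G(h_2)-(G_V-G_{V_1})\,\big].$$

By (10), $\|A(h_1)^*A(h_2)\|\le\theta/\eta$. By (1) and (9), the difference therefore has norm at most $2^d\theta^2(2/\eta+1)\le K2^{d+1}\theta^2$. Together with (5) and (11), this gives (7) for $d+1$. ∎

### 4.3 Proof of Theorem 2.2

Let $\theta=c_1\delta/\ell$ for a small absolute constant $c_1$, and take $c=c_1^{11}$. Then $a,b\le\theta^{11}$. Put

$$d=\lceil\log_2(\theta^{-2}\log 2k)\rceil.$$

Since $\ell\ge1$, we have $d+2\le C\ell\,(1+\log(1/c_1))$ with $C$ absolute. We can therefore fix $c_1$ so that $\theta\le\eta$, $6d\theta\le1$ and $K(d+2)\theta\le\delta$.

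The pair $(\sqrt\eta A,0)$ is $d$-admissible on $V=\mathbb C^m$, where $G_V=I$. Apply Proposition 4.2 with $M=0$. Since $F(0)=\log k$, inequality (5) gives

$$\|G(h)-I\|\le\frac{\log2k}{2^d\theta}+K(d+1)\theta\le K(d+2)\theta\le\delta.\qquad∎$$

## 5 Mean squared error and the exact threshold

We now work on the space of coefficients. Let

$$f(x)=\log\det(I+\Gamma_x^*\Gamma_x),\qquad\varphi_t(x)=t|x|^2+f(x).$$

Integrating $\exp(-t|x|^2-|\Gamma_xg|^2)$ over $x$ and $g$ in both orders gives, for $t\ge0$,

$$\mathcal Z(t):=\mathbb E\,\det(tI+G(g))^{-1}=\pi^{-k}\int_{\mathbb C^k}e^{-\varphi_t(x)}\,dx.\tag{12}$$

For $t>0$, let $\mathbb E_t$ denote expectation under the density proportional to $e^{-\varphi_t}$, and let $R_t=\mathbb E_t\,xx^*$. We abbreviate

$$\Gamma=\Gamma_x,\qquad P=(I+\Gamma^*\Gamma)^{-1},\qquad Q=(I+\Gamma\Gamma^*)^{-1},\qquad S=\Gamma P^{1/2}=Q^{1/2}\Gamma.$$

Then $S^*S=I-P$ and $SS^*=I-Q$.

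### 5.1 A covariance inequality

The next proof uses circular symmetry to turn Hörmander's estimate into a variance bound. This device goes back to Berndtsson [8].

**Proposition 5.1.** *For every $t>0$,*

$$\|R_t\|^{-1}\ge t+1-\|I-\mathbb E_tP\|-\|I-\mathbb E_tQ\|.$$

*Proof.* Fix a unit vector $z$, and let

$$u(x)=\bar\partial_z\varphi_t=t\,z^*x+\operatorname{tr}(\Gamma_z^*\Gamma P).$$

Differentiation gives

$$\partial_\xi\bar\partial_\xi\varphi_t=t|\xi|^2+\|Q^{1/2}\Gamma_\xi P^{1/2}\|_F^2,$$

$$\bar\partial_\xi u=-\operatorname{tr}(\Gamma_z^*\,\Gamma P\,\Gamma_\xi^*\,\Gamma P)=-\operatorname{tr}\big(S\Gamma_z^*S\,(Q^{1/2}\Gamma_\xi P^{1/2})^*\big).$$

So Theorem 3.3 applies with

$$w=\|S\Gamma_z^*S\|_F^2=\operatorname{tr}\big(\Gamma_z^*(I-Q)\Gamma_z(I-P)\big).$$

Let $u_0$ be the orthogonal projection of $u$ onto the entire functions in $L^2(e^{-\varphi_t})$. We obtain

$$\mathbb E_t|u_0|^2\ge\mathbb E_t|u|^2-\mathbb E_tw.\tag{13}$$

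The weight is invariant under $x\mapsto e^{\mathrm i\alpha}x$, and $u(e^{\mathrm i\alpha}x)=e^{\mathrm i\alpha}u(x)$. The entire function $u_0$ inherits this identity, so it is linear.

We may integrate by parts, because the weight has Gaussian decay while $u$ and its first derivatives grow at most linearly. This gives

$$\mathbb E_t[u\,x^*]=z^*,\qquad\mathbb E_t|u|^2=\mathbb E_t\,\partial_z\bar\partial_z\varphi_t=t+\mathbb E_t\operatorname{tr}(\Gamma_z^*Q\Gamma_zP).$$

The first identity shows that $u_0(x)=z^*R_t^{-1}x$, so $\mathbb E_t|u_0|^2=z^*R_t^{-1}z$. In (13) the terms containing both $P$ and $Q$ cancel, and we are left with

$$z^*R_t^{-1}z\ge t+1-\operatorname{tr}\big(\Gamma_z(I-\mathbb E_tP)\Gamma_z^*\big)-\operatorname{tr}\big(\Gamma_z^*(I-\mathbb E_tQ)\Gamma_z\big).$$

Since $\|\Gamma_z\|_F=1$, the claim follows. ∎

**Lemma 5.2.** *If $\|R_t\|\le\kappa$ for all $t>0$, there is $h$ with $|h|^2=m$ and*

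$$\frac1k\operatorname{tr}G(h)^{-1}\le\kappa\,\frac{m-k-1}{m}.$$

*Proof.* Differentiating both sides of (12) gives

$$-\mathcal Z'(t)=\mathbb E\,\frac{\operatorname{tr}(tI+G(g))^{-1}}{\det(tI+G(g))}=\mathcal Z(t)\operatorname{tr}R_t\le k\kappa\,\mathcal Z(t).$$

Thus $\mathcal Z$ stays bounded as $t\downarrow0$. By monotone convergence,

$$\mathbb E\,\frac{\operatorname{tr}G(g)^{-1}}{\det G(g)}\le k\kappa\,\mathbb E\,\frac1{\det G(g)}<\infty.$$

The variables $|g|$ and $\omega=g/|g|$ are independent, and $G(g)=|g|^2G(\omega)$. Finiteness forces $m>k+1$, and then $\mathbb E|g|^{-2k}=(m-k-1)\,\mathbb E|g|^{-2k-2}$. Hence the average of $\operatorname{tr}G(\omega)^{-1}$, weighted by $1/\det G(\omega)$, is at most $k\kappa(m-k-1)$. Choose a unit vector $\omega$ whose value does not exceed this average, and put $h=\sqrt m\,\omega$. ∎

### 5.2 Proof of Theorem 2.4

We close the inequality of Proposition 5.1 by continuity, as is done for a mean resolvent in [1, 5].

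Let $\rho=\|R_t\|$. For a unit vector $y$,

$$\mathbb E_t|\Gamma y|^2=\operatorname{tr}(R_tG(y))\le\rho\operatorname{tr}G(y)\le\varepsilon\rho.$$

Apply Jensen's inequality for $s\mapsto s/(1+s)$, first to the spectral measure of $\Gamma^*\Gamma$ at $y$ and then to $\mathbb E_t$. This gives $\|I-\mathbb E_tP\|\le\varepsilon\rho/(1+\varepsilon\rho)$. The same argument with $\Gamma^*$ gives the same bound for $Q$.

Proposition 5.1 now yields $1/\rho\ge(1-\varepsilon\rho)/(1+\varepsilon\rho)$, that is,

$$\varepsilon\rho^2-(1-\varepsilon)\rho+1\ge0.$$

At $\rho=1+6\varepsilon$ the left side equals $2\varepsilon(6\varepsilon-1)(3\varepsilon+2)<0$. So the continuous function $t\mapsto\|R_t\|$ never takes the value $1+6\varepsilon$. Since $0\le P,Q\le I$, Proposition 5.1 also gives $\|R_2\|\le1$. Hence $\|R_t\|<1+6\varepsilon$ for all $t>0$, and Lemma 5.2 completes the proof. ∎

### 5.3 Proof of Theorem 2.5

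We adapt Barthe's change of variables proof of the geometric Brascamp–Lieb inequality [6]. Padding with zeros changes none of $f$, $a$ and $b$, so assume $m=n$.

Let $\mathcal D$ be the real derivative of the map $\Gamma\mapsto S$. Use singular vector bases of $\Gamma$, with singular values $s_i$, and put $\sigma_i=s_i/\sqrt{1+s_i^2}$. Apply the Daleckii–Krein formula to the Hermitian dilation of $\Gamma$. It shows that $\mathcal D$ multiplies the $(i,j)$ entries of the Hermitian and skew-Hermitian parts of its argument by

$$\frac{\sigma_i-\sigma_j}{s_i-s_j}\qquad\text{and}\qquad\frac{\sigma_i+\sigma_j}{s_i+s_j},$$

respectively, with limits taken where a denominator vanishes. Both factors are positive, so $\mathcal D$ is positive definite for the inner product $\langle B,B'\rangle=\operatorname{Re}\operatorname{tr}B^*B'$. Their product is $(1+s_i^2)^{-1}(1+s_j^2)^{-1}$. Multiplication by $\mathrm i$ exchanges the two parts. Therefore, for every matrix $B$,

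$$\langle B,(\log\mathcal D)B\rangle+\langle\mathrm iB,(\log\mathcal D)(\mathrm iB)\rangle=\operatorname{tr}(B^*B\log P)+\operatorname{tr}(BB^*\log Q).\tag{14}$$

Define $T:\mathbb C^k\to\mathbb C^k$ by $T(x)_j=\operatorname{tr}(\Psi_j^*S)$. Its real derivative is the compression of $\mathcal D$ to the span of the dictionary. This is positive definite, so $T$ is injective.

Let $J$ be the Jacobian determinant of $T$. By Jensen's inequality in an eigenbasis of the compression, $\log J$ is at least the trace of the compression of $\log\mathcal D$. Summing (14) over $B=\Psi_j$ gives $\log J\ge-(a+b)f$. Moreover $|T(x)|^2\le\sum_i\sigma_i^2\le f(x)$. Hence

$$\int e^{-f}\,dx\le\int J(x)\,e^{-(1-a-b)|T(x)|^2}\,dx\le\Big(\frac{\pi}{1-a-b}\Big)^k.$$

Now use (12) with $t=0$. ∎

### 5.4 Proof of Theorem 2.6

(a) Conjugation by a time-frequency shift multiplies each $\Psi_j$ by a unimodular number. It therefore preserves the law of $\Gamma$ under $\mathbb E_t$. So $\mathbb E_tP$ and $\mathbb E_tQ$ commute with all time-frequency shifts, and are multiples of the identity.

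Integration by parts gives

$$k=\mathbb E_t\sum_j\bar x_j\frac{\partial\varphi_t}{\partial\bar x_j}=t\,\mathbb E_t|x|^2+\mathbb E_t\operatorname{tr}(I-P).$$

Since $\operatorname{tr}(I-P)=\operatorname{tr}(I-Q)$, both norms in Proposition 5.1 are at most $k/n$. Thus $\|R_t\|\le n/(n-2k)$. Lemma 5.2 gives the bound $(n-k-1)/(n-2k)$, as claimed.

(b) Let $d=2^p\ge4$. The time-frequency shifts on $\mathbb Z_2^p$ satisfy $(M_\chi T_q)^T=\chi(q)M_\chi T_q$ with $\chi(q)=\pm1$. They form a basis of $\mathbb C^{d\times d}$, so $k=d(d-1)/2$ of them span the antisymmetric matrices.

Regard these as time-frequency shifts on $\mathbb A=\mathbb Z_2^p\times\mathbb Z_{d-2}$ that act trivially on the second factor. A test vector is then a $d\times(d-2)$ matrix $H$, on which they act by left multiplication. Choose linearly independent $y,w\in\mathbb C^d$ with $y^TH=w^TH=0$. The nonzero antisymmetric matrix $yw^T-wy^T$ annihilates $H$, so $G$ is singular. Finally,

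$$\frac kn=\frac{d-1}{2(d-2)}\longrightarrow\frac12\qquad\text{as }p\to\infty.\qquad∎$$

## 6 Multiple test vectors

Using $r$ test vectors amounts to using one for the dictionary $r^{-1/2}I_r\otimes\Psi_j$. This dictionary is orthonormal, has densities $a/r$ and $b/r$, and has Gram matrix $\bar G=r^{-1}\sum_{i\le r}G(h_i)$. Theorems 2.2 and 2.4 therefore give the following, with no restriction on the densities.

**Corollary 6.1.** *Let $c$, $\delta$ and $\ell$ be as in Theorem 2.2, and let $\varepsilon=\max(a,b)$.*

*(a) If $r\ge c^{-1}\varepsilon\,(\ell/\delta)^{11}$, there are $h_1,\dots,h_r$ with $\|\bar G-I\|\le\delta$.*

*(b) If $r>6\varepsilon$, there are $h_1,\dots,h_r$ with $\sum|h_i|^2=rm$ and $k^{-1}\operatorname{tr}\bar G^{-1}\le1+6\varepsilon/r$.*

For a unitary dictionary $\varepsilon=k/n$, and at least $k/n$ test vectors are necessary. So the number in (b) is optimal up to a constant factor. For fixed $\delta$, the number in (a) is optimal up to a power of $\log\log n$.

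For time-frequency shifts, Theorem 2.6 on the group $\mathbb Z_r\times\mathbb A$ improves (b). Every $r>2k/n$ suffices, with the bound $1+(k-1)/(rn-2k)$.
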